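# OUTPUT-WIDTH RATES FOR SPECTRAL PROJECTORS WITHOUT A TOPOLOGICAL OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral projector on a parameter box always has an exact continuous factor, yet every narrow exact factor may be much steeper than the projector. We determine how output width controls this loss. Let $P$ be a $\Lambda$-Lipschitz real projector of rank $k\ge2$ on $[0,1]^n$, and let $W$ have $m\ge k$ columns. Put $r=m-k+1$, and put $q=2r$ for $k=2$ and $q=4\lceil r/2\rceil$ for $k\ge3$. For $n\ge q$ and ambient dimension at least $k+q$, the worst-case least Lipschitz constant of a solution of $WW^\top=P$ is $\Theta(\Lambda^{q/(q-1)})$. Thus, from rank three on, additional columns help only in pairs. For a budget $L$ between $\Lambda$ and a small multiple of this threshold, the worst-case optimal squared operator-norm risk is $\Theta((\Lambda/L)^q)$. A $\mathsf W_p$ shift of radius $\varepsilon$ adds $\Theta((\varepsilon\Lambda^q/L^{q-1})^{p/(p+1)})$ until the risk saturates, so width does not improve the exponent of $\varepsilon$. We also obtain the matching law under a density cap. All constants are independent of the ambient dimension. The lower bounds come from Euler and Pontryagin forms. The upper bounds construct a complementary bundle with prescribed characteristic forms, which for even $m-k>0$ requires an approximate square root of a closed form.

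## 1 INTRODUCTION

A factor model predicts a rank-$k$ spectral projector $P(x)\in\mathbb R^{N\times N}$ by $W(x)W(x)^\top$, where $W(x)\in\mathbb R^{N\times m}$. Anonymous (2026) showed that when $x$ ranges over the whole Grassmann manifold and $k\le m<N$, the best $L$-Lipschitz factor has risk of order $L^{-r}$, where $r=m-k+1$. A Wasserstein shift adds $\varepsilon^{pr/(p+r)}$. The cause is a Stiefel–Whitney class. That paper uses a parameter box as its unobstructed control: on a box, $k$ columns give an exact factor with some finite Lipschitz constant.

We ask how large that constant must be. **Does output width still matter once the topological obstruction is gone?** It does, through different characteristic classes and with different exponents.

**Setting and rates.** Let $X=[0,1]^n$ with Lebesgue measure $\mu$, and let $P$ be $\Lambda$-Lipschitz in Frobenius norm. For $2\le k\le m$, define

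$$
q=\begin{cases}2r,&k=2,\\ 4\lceil r/2\rceil,&k\ge3.\end{cases}\tag{1}
$$

For $n\ge q$, $N\ge k+q$ and large $\Lambda$, we prove

$$
\sup_P\ \inf\{\mathrm{Lip}(W):WW^\top=P\}\asymp\Lambda^{q/(q-1)}.\tag{2}
$$

Write $\ell_W=\|WW^\top-P\|_{\rm op}^2$. For $L$-Lipschitz factors with $\Lambda\le L\le c_0\Lambda^{q/(q-1)}$, we prove

$$
\sup_P\inf_W\int\ell_W\,d\mu\asymp(\Lambda/L)^q,\tag{3}
$$

$$
\sup_P\inf_W\sup_{\mathsf W_p(\mu,\nu)\le\varepsilon}\int\ell_W\,d\nu\asymp\min\Big\{1,\ (\Lambda/L)^q+\big(\varepsilon\Lambda^q/L^{q-1}\big)^{p/(p+1)}\Big\}.\tag{4}
$$

The mechanism is a flux balance. The target can carry a characteristic $q$-form with total flux of order $\Lambda^q$. Wherever a width-$m$ factor is accurate, it supplies a primitive of this form of size $O(L^{q-1})$. By Stokes' theorem, the accurate region needs boundary area of order $\Lambda^q/L^{q-1}$. Either the boundary of the box is large enough, which gives the threshold in (2), or the factor must fail along additional walls.

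**Relation to earlier works.** Parallel transport along rays gives an exact factor with Lipschitz constant $O(\Lambda^2)$. Composing $P$ with the clipped polar factor of Anonymous (2026), for a random reference frame, gives risk $O((\Lambda/L)^r)$. The first bound is sharp only for $k=m=2$, and (3) at least doubles the exponent in the second. Exact factors are Parseval frames of a vector bundle, whose existence is studied by Ballas et al. (2025). Petrache & Rivière (2014) bound global gauges in Lorentz norms.

The closest methods belong to quantitative homotopy theory. Lower bounds from pulled-back forms go back to Gromov (1978). Chambers et al. (2018), Guth (2017) and Manin (2019) convert bounded cochains or forms into Lipschitz maps by induction over skeleta. Their theorems concern maps and homotopies, and Manin (2019, §1.6) anticipates versions for sections. Our Lemma 7 adapts their induction to the sections needed here. Improving a solution scale by scale is in the spirit of Manin (2019) and Berdnikov & Manin (2022). The identity between the top Pontryagin class and the squared Euler class also underlies a parity dichotomy for immersions (Manin & Weinberger, 2024). To our knowledge, the width law (2), the square-root construction behind it, and the risk laws (3)–(4) are new.

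**Consequences for neural operators.** A spectral gap $\gamma$ limits the sensitivity of the projector to order $\gamma^{-1}$ (Davis & Kahan, 1970). A width-$m$ factor can require order $\gamma^{-q/(q-1)}$, whatever architecture produces it. About $n/2$ spare columns are necessary and sufficient to remove this loss. Below the threshold, splitting the box into equal charts is optimal up to constants, simultaneously for every shift radius and density cap.

## 2 EXACT FACTORS AND DISTRIBUTIONAL ROBUSTNESS

Fix $n$ and $2\le k\le m$. For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ consist of the $\Lambda$-Lipschitz maps from $X$ to the rank-$k$ orthogonal projectors of $\mathbb R^N$. Matrix Lipschitz constants use the Frobenius norm. A factor is *exact* if $WW^\top=P$ everywhere. Unless stated otherwise, constants depend only on $n,k,m$ and the transport order. In particular, they do not depend on $N$.

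**Theorem 1 (Least Lipschitz constant of an exact factor).** *Every $P\in\mathcal P(\Lambda)$ has an exact width-$m$ factor with*

$$\mathrm{Lip}(W)\le C\Lambda^{q/(q-1)}.$$

*If $n\ge q$, $N\ge k+q$ and $\Lambda$ is sufficiently large, there is a smooth $P_\Lambda\in\mathcal P(\Lambda)$ all of whose exact width-$m$ factors satisfy $\mathrm{Lip}(W)\ge c\Lambda^{q/(q-1)}$.*

An exact factor amounts to a bundle $F$ of rank $s=m-k$ together with an orthonormal frame of $\operatorname{im}P\oplus F$. We rescale the box so that the desired Lipschitz constant is of order one. A frame with bounded derivative then exists as soon as the characteristic forms of the sum have bounded primitives. So $F$ must cancel the Pontryagin forms of $\operatorname{im}P$ in degrees below $q$.

For odd $s$, the relevant forms of $F$ can be prescribed freely. For even $s$, the top Pontryagin form of $F$ is the square of its Euler form, and we must solve

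$$d\alpha=0,\qquad \alpha\wedge\alpha=\rho+d(\text{bounded form})$$

for a bounded $\alpha$. In high dimension, a given form $\rho$ need not be a square even at one point. We construct $\alpha$ by repeatedly replacing it with the Euler form of a rapidly turning hyperplane in a slowly varying bundle. Appendix A proves the upper bound, and Appendix B proves the lower bound.

**Proposition 2 (Few parameters).** *Suppose $n<q$ and $P\in\mathcal P(\Lambda)$.*

*(a) If $r$ is even or $r=1$, there is an exact factor with $\mathrm{Lip}(W)\le C\Lambda$.*

*(b) If $r\ge3$ is odd, and $k$ is odd or $n<m$, then for every $\delta>0$ there is an exact factor with $\mathrm{Lip}(W)\le C_\delta\Lambda^{1+\delta}$.*

**Corollary 3 (Width needed for linear cost).** *For $N\ge k+n$, the least width at which all $P\in\mathcal P(\Lambda)$ have exact $O(\Lambda)$-Lipschitz factors is $k+2\lfloor n/4\rfloor$ or $k+2\lfloor n/4\rfloor+1$.*

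Indeed, Proposition 2(a) applies at $r=2\lfloor n/4\rfloor+2$, whereas $r\le2\lfloor n/4\rfloor$ gives $q\le n$.

### 2.1 WIDTH, WALLS, AND TRANSPORT

We use the factor classes and shift model of Anonymous (2026). Let $\mathcal C(L)$ be the class of $L$-Lipschitz width-$m$ factors satisfying $\|W\|_F\le\sqrt k$, or the subclass satisfying $\|W\|_F=\sqrt k$. For $1\le p\le\infty$ and $1\le M\le\infty$, put

$$
\mathcal D^{(M)}_{p,\varepsilon}(W;P)=\sup\Big\{\int\ell_W\,d\nu:\ \mathsf W_p(\mu,\nu)\le\varepsilon,\ \nu\le M\mu\Big\}.
$$

Here $\nu$ is a probability measure on $X$, and $M=\infty$ means that there is no cap. Nominal risk is the case $\varepsilon=0$. Set

$$
A=\Lambda^q/L^{q-1},\qquad a_p=\frac p{p+1},\qquad a_\infty=1.
$$

**Theorem 4 (Best approximation on a box).** *Let $n\ge q$ and $N\ge k+q$. There is $c_0>0$ such that, for $\Lambda\le L\le c_0\Lambda^{q/(q-1)}$ and either factor class,*

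$$
\sup_{P\in\mathcal P(\Lambda)}\ \inf_{W\in\mathcal C(L)}\mathcal D^{(M)}_{p,\varepsilon}(W;P)\asymp\min\big\{1,\ M(\Lambda/L)^q,\ (\Lambda/L)^q+(A\varepsilon)^{a_p}\big\},\tag{5}
$$

*uniformly in $\Lambda,L,M$ and $\varepsilon\ge0$. The single target $P_\Lambda$ gives all the lower bounds. For each $P$ and $L$, a single factor gives all the upper bounds.*

**Proof idea.** Theorem 1 makes a factor exact on each cube of side comparable to $A^{-1}$ within budget $L$. We join these factors across layers of thickness $O(L^{-1})$. The walls have total area $O(A)$, so the nominal risk is $O(A/L)$, and $A/L=(\Lambda/L)^q$. Walls have codimension one, which gives the exponent $a_p$. Conversely, the flux balance forces the defect of any factor to be at least as large as such a wall system at every scale between $L^{-1}$ and $A^{-1}$. The details are in Appendix B.

**Corollary 5 (Dependence on the spectral gap).** *Let $H(x)$ be real symmetric and $1$-Lipschitz on $X$, with $\lambda_{k+1}-\lambda_k\ge\gamma$ for some $\gamma\in(0,1]$. The projector onto its lowest $k$ modes has an exact width-$m$ factor with Lipschitz constant $O(\gamma^{-q/(q-1)})$. For $n\ge q$ and $N\ge k+q$, this order is optimal as $\gamma\to0$.*

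*Proof.* In an eigenbasis, each nonzero entry of $dP$ is an entry of $dH$ divided by an eigenvalue difference of size at least $\gamma$. Hence $P\in\mathcal P(1/\gamma)$. For optimality, take $H=\gamma(I-P_{1/\gamma})$. □

## 3 EXAMPLES

Table 1 evaluates the exponents. Rank one is omitted, since a line field on a box has a unit section with Lipschitz constant at most $\Lambda$.

*Table 1: Exponents by number of spare columns. The box entries assume $n\ge q$ and $N\ge k+q$.*

| $m-k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| nominal risk, Grassmann manifold (Anonymous, 2026) | 1 | 2 | 3 | 4 | 5 | 6 |
| nominal risk, box, $k=2$ | 2 | 4 | 6 | 8 | 10 | 12 |
| nominal risk, box, $k\ge3$ | 4 | 4 | 8 | 8 | 12 | 12 |
| exact Lipschitz cost, $k=2$ | 2 | 4/3 | 6/5 | 8/7 | 10/9 | 12/11 |
| exact Lipschitz cost, $k\ge3$ | 4/3 | 4/3 | 8/7 | 8/7 | 12/11 | 12/11 |

**Example 1: Two modes and two parameters.** Let $k=n=2$. For an exact factor $W=[w_1,w_2]$, the curvature of the target plane is $\pm d(w_1^\top dw_2)$. Its integral over the square is therefore at most $4L$ in absolute value. A periodic target can have total curvature of order $\Lambda^2$, which forces $L\gtrsim\Lambda^2$. By Proposition 2(a), a third column reduces the cost to $O(\Lambda)$ for every target.

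**Example 2: An elliptic operator.** Let $n\ge q$ and $0<\gamma\le1$. Consider the Dirichlet problem on $(0,1)$ with $k+q$ coupled fields,

$$\mathcal A_xu=-u''+\big(2I-\gamma P_{1/\gamma}(x)\big)u,\qquad x\in X.$$

The potential is $1$-Lipschitz in $x$, and the lowest $k$ modes have gap $\gamma$. In every sine-Galerkin discretization, their projector is an isometric copy of $P_{1/\gamma}$ in the first sine mode. The rates (2)–(5) thus hold for this operator with $\Lambda=1/\gamma$, uniformly in the resolution.

## 4 DISCUSSION AND LIMITATIONS

Checking that a continuous factor exists does not settle the choice of output width. On a box that check always succeeds, while width still determines the power of the inverse gap in the required Lipschitz budget. The shifted error also behaves differently from the obstructed case. At a fixed positive radius it eventually decreases with $L$, but its exponent in $\varepsilon$ is $p/(p+1)$ at every width covered by Theorem 4.

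The rates are worst-case over targets, and a particular operator family may be easier. The upper bounds concern Lipschitz functions and make no claim about training. We do not determine the constants, or the risk when $L$ is between $c_0\Lambda^{q/(q-1)}$ and $C\Lambda^{q/(q-1)}$. For $N\ge k+q$, the exponent of the exact cost is determined in every dimension except when $k$ is even, $r\ge3$ is odd, and $\max\{m,2r-2\}\le n<q$. (For odd $r$ and $n<2r-2$, apply Proposition 2(a) at width $m-1$.) That window contains at most four dimensions and remains open.

## A EXACT FACTORS: CONSTRUCTIONS AND PROOFS

### A.1 CHARACTERISTIC FORMS

All forms are smooth, and $|\cdot|$ is the supremum norm. In this appendix, *bounded* means bounded by a constant depending only on $n$, the ranks, and the constants in the hypotheses. We write $\alpha\approx\alpha'$ if $\alpha-\alpha'=d\beta$ with $\beta$ bounded. On bounded closed forms, this relation respects sums and wedge products.

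A *bundle* $E$ is a smooth field of oriented subspaces of a Euclidean space, with projector $P_E$. Its *slope* is $|dP_E|$. It carries the connection $P_Ed$, whose curvature $R=P_E\,dP_E\wedge dP_E$ has size $O(\text{slope}^2)$. Direct sums are taken in the direct sum of the ambient spaces.

Let $\mathrm p=1+\mathrm p_1+\cdots$ be the total Pontryagin form and $\mathrm e$ the Euler form. In rank $j$, the form $\mathrm p_i$ has degree $4i$ and vanishes for $2i>j$. The form $\mathrm e$ has degree $j$ and is zero for odd $j$. The following are identities of forms (Milnor & Stasheff, 1974, Appendix C):

$$
\mathrm p(E\oplus F)=\mathrm p(E)\mathrm p(F),\qquad \mathrm e(E\oplus F)=\mathrm e(E)\mathrm e(F),\qquad \mathrm p_{j/2}=\mathrm e^2\ \text{ in even rank }j.
$$

Define $\bar{\mathrm p}_i$ by $1+\bar{\mathrm p}_1+\cdots=\mathrm p^{-1}$.

The *generators in rank $j$* are the $\mathrm p_i$ with $0<2i<j$, together with $\mathrm e$ if $j$ is even. We use two classical facts (Félix et al., 2001, §15). The generators freely generate $H^*(BSO(j);\mathbb R)$, and those of degree $l$ form a basis of $\mathrm{Hom}(\pi_lBSO(j),\mathbb R)$. Their transgressions likewise form a basis of $\mathrm{Hom}(\pi_{l-1}SO(j),\mathbb R)$.

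Let $T:E\to E'$ be an orientation-preserving isometry, written as a matrix that vanishes on $E^\perp$. The pulled-back connection differs from that of $E$ by $B=T^\top dT\,P_E$. For a characteristic form $\theta$ of degree $2l$, the transgression formula (Chern & Simons, 1974) reads

$$
\theta(E')-\theta(E)=d\,\mathrm{CS}_\theta,\qquad \mathrm{CS}_\theta=l\int_0^1\theta(B,R_t,\dots,R_t)\,dt,\tag{6}
$$

$$
R_t=(1-t)R+t\,T^\top R'T-t(1-t)B\wedge B.
$$

In the integrand, $\theta$ denotes the polarized invariant polynomial. If both slopes and $|dT|$ are $O(K)$, then

$$|\mathrm{CS}_\theta|\lesssim K^{2l-1}.\tag{7}$$

Finally, let $\mathrm{pol}(G)$ be obtained from a matrix $G$ by replacing its nonzero singular values with one. It is smooth on matrices of constant rank. If the nonzero singular values are at least $1/2$, it is the Frobenius-nearest point to $2G$ in the operator-norm unit ball. It is therefore $2$-Lipschitz on such matrices.

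### A.2 BOUNDED SECTIONS

Give $\mathbb R^n$ its unit cubical grid. Let $I\alpha$ be the cochain of integrals of a form $\alpha$ over the cells.

**Lemma 6 (From cochains to forms).** *If $\alpha$ is bounded and closed, and $I\alpha=\delta b$ for a bounded cochain $b$, then $\alpha\approx0$.*

*Proof.* Fix a smooth $\psi$ supported in $(0,1)$ with integral one. For $t\in[j,j+1]$, define

$$
\Pi f=f(j)+\big(f(j+1)-f(j)\big)\int_0^{t-j}\psi,\qquad \Pi(h\,dt)=\Big(\int_j^{j+1}h\Big)\psi(t-j)\,dt.
$$

Put $Kf=0$ and $K(h\,dt)=\int_0^t(1-\Pi)(h\,dt)$. The last function vanishes at the integers, so both operators are bounded in supremum norm. They preserve smoothness and satisfy $1-\Pi=dK+Kd$.

Let $\Pi_i,K_i$ be these operators in the $i$th variable, and put $\mathbf K=\sum_i\Pi_1\cdots\Pi_{i-1}K_i$. Then $1-\Pi_1\cdots\Pi_n=d\mathbf K+\mathbf Kd$. By the displayed formulas, $\Pi_1\cdots\Pi_n=\mathcal WI$, where $\mathcal W$ is a bounded chain map from cochains to smooth forms. Hence $\alpha=d(\mathbf K\alpha+\mathcal Wb)$. □

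**Lemma 7 (Bounded sections).** *Fix a closed connected Riemannian manifold $Y$ with finitely generated abelian homotopy groups. Fix real cohomology classes $x_a$ of degrees $l_a\in[1,n]$ such that, for every $1\le l\le n$, those of degree $l$ form a basis of $\mathrm{Hom}(\pi_lY,\mathbb R)$.*

*Let $\mathcal Y\to\mathbb R^n$ be a smooth fiber bundle with fiber $Y$ and Riemannian total space. Suppose that over each ball of radius $n$ it has a smooth trivialization with bounded bi-Lipschitz constant. Let $\xi_a$ be bounded closed forms on $\mathcal Y$ that restrict to $x_a$ on the fibers of these trivializations. Then there is a smooth section $\sigma$ with bounded derivative and $\sigma^*\xi_a\approx0$ for all $a$.*

*Proof.* Since $\mathbb R^n$ is contractible, there is a smooth section $\sigma$, and there are real cochains $b_a$ with

$$I(\sigma^*\xi_a)=\delta b_a.\tag{8}$$

Neither is controlled yet. Whenever we change $\sigma$ by a locally Lipschitz homotopy $H$ of sections, we add $\int_{[0,1]\times\Delta}H^*\xi_a$ to $b_a(\Delta)$. By Stokes' theorem, this preserves (8).

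For $l=0,\dots,n$ in turn, we arrange that $\sigma$ has bounded Lipschitz constant on each $l$-cell and that all $b_a$ of degree at most $l$ are bounded. Suppose this holds below $l$. Fix an $l$-cell $\Delta$, and use a trivialization to regard sections over $\Delta$ as maps to $Y$.

*Controlling the section.* Nothing is needed for $l=0$. For $l\ge1$, the map $\sigma|_{\partial\Delta}$ is nullhomotopic and has bounded Lipschitz constant. By Arzelà–Ascoli, all such maps are uniformly close to members of a fixed finite list of nullhomotopic Lipschitz maps. Interpolate along short geodesics to a member of the list, and then use a fixed Lipschitz filling of that member. This gives an extension $\sigma_0$ of $\sigma|_{\partial\Delta}$ to $\Delta$ with bounded Lipschitz constant.

The maps $\sigma|_\Delta$ and $\sigma_0$ differ by a class $g\in\pi_lY$. For $l_a=l$,

$$\langle x_a,g\rangle=b_a(\partial\Delta)-\int_\Delta\sigma_0^*\xi_a,$$

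which is bounded by induction. Hence $g$ lies in a fixed finite set. Insert a fixed Lipschitz representative of $g$ into $\sigma_0$, joined to the base point by a shortest path. The resulting map has bounded Lipschitz constant and is homotopic to $\sigma|_\Delta$ relative to $\partial\Delta$. Choose a Lipschitz homotopy to it. For $l=0$, choose the constant homotopy.

*Controlling the cochains.* Alter this homotopy in the interior of $[0,1]\times\Delta$ by an element of $\pi_{l+1}Y$. This translates the vector $(b_a(\Delta))_{l_a=l+1}$ by an arbitrary element of a fixed lattice of full rank. We can therefore make that vector bounded.

Do this on all $l$-cells, and extend the homotopy to $\mathbb R^n$ cell by cell. The extension can be taken locally Lipschitz because the grid is locally finite. It is stationary on the $(l-1)$-skeleton, so the earlier bounds persist. This completes the induction.

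The section now has bounded Lipschitz constant. Smooth it in the given trivializations by mollifying, blending with a cutoff, and projecting back to $Y$. Boundedly many rounds of disjoint balls suffice. The smoothing is a homotopy with bounded Lipschitz constant, so the $b_a$ remain bounded. Lemma 6 and (8) finish the proof. □

**Lemma 8 (Prescribing and comparing bundles).** *The following hold on $\mathbb R^n$.*

*(a) For each generator $\theta$ in rank $j$, let $\alpha_\theta$ be a bounded closed form of the same degree. There is a rank-$j$ bundle $F$ of bounded slope with $\theta(F)\approx\alpha_\theta$ for all $\theta$.*

*(b) Let $E,E'$ have rank $j$ and bounded slope, with $\theta(E)\approx\theta(E')$ for every generator. There is an orientation-preserving isometry $T:E\to E'$ with $|dT|$ bounded.*

*Proof.* Rank one is immediate, so let $j\ge2$.

(a) Let $Y$ be the Grassmannian of oriented $j$-planes in $\mathbb R^{j+n+2}$, with tautological bundle $\mathcal U$. Its homotopy groups agree with those of $BSO(j)$ through degree $n$. Apply Lemma 7 to $\mathbb R^n\times Y$ and the forms $\theta(\mathcal U)-\alpha_\theta$ of degree at most $n$. Forms of higher degree vanish on $\mathbb R^n$.

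(b) Let $\mathcal Y$ consist of the pairs $(x,T)$, where $T:E_x\to E'_x$ is an orientation-preserving isometry. Give it the metric induced by the Euclidean and Frobenius norms.

On a ball of radius $n$, radial parallel transport gives oriented orthonormal frames $U,U'$ of the two bundles. In this gauge, $U^\top dU$ is bounded by a constant times the radius and the curvature. Also $(I-P_E)dU=dP_E\,U$. Thus $dU$ is bounded, and so is $dU'$. Consequently $(x,g)\mapsto(x,U'gU^\top)$, with $g\in SO(j)$, is a trivialization with bounded bi-Lipschitz constant. The ambient dimensions do not enter these bounds.

Write $\theta(E')-\theta(E)=d\eta_\theta$ with $\eta_\theta$ bounded, and apply (6) on $\mathcal Y$ to the tautological isometry. The forms $\mathrm{CS}_\theta-\eta_\theta$ are bounded and closed. On a fiber, $B$ is the Maurer–Cartan form and $R,R',\eta_\theta$ contribute nothing, so these forms restrict to the transgressed generators. Apply Lemma 7 to those of degree at most $n$. □

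### A.3 APPROXIMATE SQUARE ROOTS OF CLOSED FORMS

In this subsection, $s\ge2$ is even, $0<\kappa\le1$, and $\rho$ is a closed $2s$-form on $\mathbb R^n$ with $|\rho|\lesssim\kappa^{2s}$. Constants are independent of $\kappa$.

**Lemma 9 (One improvement).** *Let $\alpha$ be a bounded closed $s$-form with $\alpha^2\approx\rho$. There is a bounded closed $\alpha'\approx\alpha$ such that $\alpha'^2-\rho=dy$ with $|y|\lesssim\kappa^2$.*

*Proof.* The pullback of $\rho$ under $x\mapsto x/\kappa$ is bounded, and $\mathrm p_{s/2}$ is a generator in rank $s+1$. Apply Lemma 8(a), prescribing zero for the other generators, and undo the dilation. This gives a bundle $V$ of rank $s+1$ and slope $O(\kappa)$ with

$$\mathrm p_{s/2}(V)-\rho=dy_0,\qquad |y_0|\lesssim\kappa^{2s-1}\le\kappa^2.\tag{9}$$

Next apply Lemma 8(a) in rank $s$, without dilation. We obtain $F$ of bounded slope with $\mathrm e(F)\approx\alpha$ and $\mathrm p_i(F)\approx\mathrm p_i(V)$ for $2i<s$. Then

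$$\mathrm p_{s/2}(F\oplus\mathbb R)=\mathrm e(F)^2\approx\alpha^2\approx\rho\approx\mathrm p_{s/2}(V).$$

Lemma 8(b) gives an isometry $F\oplus\mathbb R\to V$ with bounded derivative. Let $\phi$ be the image of $(0,1)$, and let $F'=V\cap\phi^\perp$ be the image of $F$. Both $d\phi$ and the slope of $F'$ are bounded. Set $\alpha'=\mathrm e(F')$. By (6)–(7), $\alpha'\approx\mathrm e(F)\approx\alpha$.

Now apply (6) to the splitting $V\to F'\oplus\mathbb R$. It gives

$$\alpha'^2-\mathrm p_{s/2}(V)=d\,\mathrm{CS},\qquad \deg\mathrm{CS}=2s-1.$$

Let $R$ be the curvature of $V$, and let $\psi=\nabla^V\phi$, a bounded one-form with values in $F'$. The connection difference and, by the Gauss equation, the curvature of the split connection are

$$B=\phi\psi^\top-\psi\phi^\top,\qquad P_{F'}RP_{F'}+\psi\wedge\psi^\top.$$

In an orthonormal frame adapted to the splitting, $\mathrm{CS}$ is therefore a fixed polynomial in the entries of $R$ and the $s$ components of $\psi$. A monomial without an entry of $R$ is a wedge of $2s-1>s$ components of $\psi$, so it vanishes. Every other monomial is $O(\kappa^2)$, since $|R|\lesssim\kappa^2$. Take $y=y_0+\mathrm{CS}$. □

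**Lemma 10 (Square root).** *Fix an integer $J\ge1$. If $\rho$ has a primitive of size $O(\kappa^{-2J})$, there is an $(s-1)$-form $\beta$ with*

$$|d\beta|\lesssim1,\qquad|\beta|\lesssim\kappa^{-2J},\qquad(d\beta)^2\approx\rho.$$

*The constants may depend on $J$.*

*Proof.* For $j=J,J-1,\dots,0$, we find $\beta$ satisfying the first two bounds and $(d\beta)^2-\rho=dy$ with $|y|\lesssim t:=\kappa^{-2j}$. For $j=J$, take $\beta=0$.

Let $\omega^{(t)}$ denote the form whose coefficients at $x$ are those of $\omega$ at $tx$. This operation preserves supremum norms and wedge products, and $(d\omega)^{(t)}=d(\omega^{(t)}/t)$. Given a solution at stage $j$, Lemma 9 therefore applies to $(d\beta)^{(t)}$ and $\rho^{(t)}$. After undoing the rescaling, $\beta$ has changed by $O(t)$, the form $d\beta$ is still bounded, and the new $y$ has size $O(\kappa^2t)$. This is stage $j-1$. □

### A.4 PROOF OF THE UPPER BOUNDS

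*Upper bound in Theorem 1.* **Smoothing.** Extend $P$ to $\mathbb R^n$ by composing it with a fixed Lipschitz map into $X$ that is the identity on $X$ and constant outside $[-1,2]^n$. Mollify at a small multiple of $1/\Lambda$, so that the result is within $1/4$ of $P$. Its spectral projector $\widetilde P$ for eigenvalues above $1/2$ is smooth, has rank $k$ and slope $O(\Lambda)$, and satisfies $\|\widetilde P-P\|_{\rm op}\le1/2$. It is constant outside a fixed ball.

If $\widetilde W$ is exact for $\widetilde P$, then $\mathrm{pol}(P\widetilde W)$ is exact for $P$, because $P\widetilde PP\succeq P/2$. Its Lipschitz constant is $O(\Lambda+\mathrm{Lip}(\widetilde W))$. So it suffices to factor $\widetilde P$.

**Rescaling.** Put $L=\Lambda^{q/(q-1)}$ and $\kappa=\Lambda/L$, so that $L=\kappa^{-q}$. Orient $E_x=\operatorname{im}\widetilde P(x/L)$, which has slope $O(\kappa)$. A characteristic form $\omega$ of $E$ of degree $l>0$ has size $O(\kappa^l)$ and is supported in a ball of radius $O(L)$ about the origin. Its radial primitive therefore satisfies

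$$\Big|\int_0^1t^{l-1}\iota_x\omega(tx)\,dt\Big|\lesssim L\kappa^l=\kappa^{l-q}.\tag{10}$$

In particular, $\omega\approx0$ whenever $l\ge q$.

**The complement.** We construct $F$ of rank $s=m-k$ and bounded slope with

$$\mathrm p_i(F)\approx\bar{\mathrm p}_i(E)\quad(i\ge1),\qquad \mathrm e(E\oplus F)\approx0.\tag{11}$$

By (1), $q=2s+2$ if $s$ is odd or $k=2$, and $q=2s+4$ otherwise. Thus $2i>s$ implies $4i\ge q$. For these $i$, the condition in (11) follows from (10) for every $F$. There are three cases for the remaining conditions.

- **$s=0$.** Take $F=0$. The Euler form of $E$ is either zero or of even degree $k\ge q$.

- **$s$ odd.** Each $\mathrm p_i$ with $2i\le s$ is a generator, so Lemma 8(a) supplies $F$. Its Euler form vanishes.

- **$s\ge2$ even.** By (10), Lemma 10 applies to $\rho=\bar{\mathrm p}_{s/2}(E)$ with $2J=q-2s$. Use Lemma 8(a) to prescribe $\mathrm e(F)\approx d\beta$ and $\mathrm p_i(F)\approx\bar{\mathrm p}_i(E)$ for $2i<s$. Then $\mathrm p_{s/2}(F)=\mathrm e(F)^2\approx\rho$. If $k$ is odd, $\mathrm e(E)=0$. If $k$ is even, then $2J=2$ for $k=2$ and $2J=4$ for $k\ge4$, so
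$$\mathrm e(E\oplus F)\approx d\big(\mathrm e(E)\wedge\beta\big),\qquad|\mathrm e(E)\wedge\beta|\lesssim\kappa^{k-2J}\le1.$$

**The factor.** By (11), $\mathrm p(E\oplus F)\approx1$, so every generator of $E\oplus F$ is $\approx0$. Lemma 8(b) gives an isometry $T:\mathbb R^m\to E\oplus F$ with bounded derivative. Since $TT^\top=\mathrm{diag}(P_E,P_F)$, the first $N$ rows of $T$ form an exact factor of $P_E$. Undoing the rescaling gives Lipschitz constant $O(L)$. □

*Proof of Proposition 2.* Forms of degree at least $q$ now vanish identically. For (a), repeat the proof with $L=\Lambda$ and $\kappa=1$. The cases $s=0$ and $s$ odd used (10) only in those degrees.

For (b), take $L=\Lambda^{1+\delta}$ and $\kappa=\Lambda^{-\delta}$. The radial primitive of $\bar{\mathrm p}_{s/2}(E)$ is $O(L)$, so Lemma 10 applies with any fixed $J\ge(1+\delta)/(2\delta)$. The Euler condition in (11) is automatic, since either $\mathrm e(E)=0$ or its degree $m$ exceeds $n$. The rest of the proof is unchanged. □

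## B DISTRIBUTIONAL ROBUSTNESS: CONSTRUCTIONS AND PROOFS

Throughout, $n\ge q$, $N\ge k+q$, and $\Lambda\le L\le c_0\Lambda^{q/(q-1)}$. These inequalities give

$$c_0^{1-q}\le A\le\Lambda\le L,\qquad A/L=(\Lambda/L)^q.\tag{12}$$

### B.1 A TARGET WITH LARGE FLUX

On the torus $\mathbb R^q/\mathbb Z^q$, choose an oriented plane bundle with Euler class $\sum_{i=1}^{q/2}dx_{2i-1}\wedge dx_{2i}$. It embeds in the trivial bundle of rank $q+2$, because the manifold of two-frames in $\mathbb R^{q+2}$ is $(q-1)$-connected. Add a trivial summand of rank $k-2$. This defines a smooth periodic projector $P_*$ on $\mathbb R^n$ with range in $\mathbb R^{k+q}$. Put

$$P_\Lambda(x)=P_*(\lambda x),\qquad\lambda=\Lambda/\mathrm{Lip}(P_*),\qquad E=\operatorname{im}P_\Lambda.$$

Let $\theta=\mathrm e^{q/2}$ for $k=2$, and $\theta=\bar{\mathrm p}_{q/4}$ for $k\ge3$. A plane bundle has $\mathrm p=1+\mathrm e^2$. In both cases, $\theta(E)$ is therefore the $(q/2)$th power of the Euler form of the plane summand, up to sign. Hence

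$$\theta(E)\wedge dx_{q+1}\wedge\cdots\wedge dx_n=\pm\lambda^qf(\lambda x)\,dx,\tag{13}$$

where $f$ is a fixed smooth periodic function of mean $(q/2)!$.

The class $\theta$ vanishes on the Grassmannian of oriented $k$-planes in $\mathbb R^m$. For $k=2$, that manifold has dimension $q-2$. For $k\ge3$, the class equals $\mathrm p_{q/4}$ of the complementary bundle, whose rank $m-k$ is less than $q/2$. Fix a smooth primitive $\zeta$ of the form $\theta$ on this Grassmannian.

Now fix $W\in\mathcal C(L)$. The function $h=\|WW^\top-P_\Lambda\|_{\rm op}$ is $O(L)$-Lipschitz.

**Lemma 11 (Flux through the accurate region).** *For every Lipschitz $\chi$ with compact support in $\Omega=\{x\in(0,1)^n:h(x)<1/2\}$,*

$$\Big|\int\chi(x)f(\lambda x)\,dx\Big|\lesssim A^{-1}\int\|\nabla\chi\|\,dx.$$

*Proof.* Choose a smooth $L$-Lipschitz $W_1$ within $1/10$ of $W$. On $\Omega$, every unit $v\in E$ has $\|W^\top v\|^2>1/2$. Thus $W_1^\top P_\Lambda$ has rank $k$, with nonzero singular values above $1/2$.

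The matrix $T=\mathrm{pol}(W_1^\top P_\Lambda)$ is a smooth isometry from $E$ onto a bundle $E'\subset\mathbb R^m$, which we orient through $T$. Both $|dT|$ and the slope of $E'$ are $O(L)$. The pullback of $\zeta$ is a primitive of $\theta(E')$ of size $O(L^{q-1})$. By (6)–(7), $\theta(E)$ also has a primitive of that size on $\Omega$. Multiply (13) by $\chi$, integrate by parts, and divide by $\lambda^q\asymp\Lambda^q$. □

### B.2 THE SIZE OF THE DEFECT AT EACH SCALE

Let $Z=\{h\ge1/4\}$. For $1/\tau\in\mathbb N$, partition $X$ into cubes $Q$ of side $\tau$, and put $v_Q=\mu(Z\cap Q)$.

**Lemma 12 (Wall-area bound).** *If $c_0$ is sufficiently small and $(2L)^{-1}\le\tau\le A^{-1}$, then*

$$S:=\sum_Q\min\{\tau^{n-1},Lv_Q\}\gtrsim A.$$

*Proof.* Let $U$ be the union of the closed cubes with $Lv_Q\ge\tau^{n-1}$. There are at most $S\tau^{1-n}$ of them, and $\mu(Z\setminus U)\le S/L$. Fix a smooth $\chi_0\ge0$ with compact support in $(0,1)^n$ and integral one. Define

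$$\chi_1=\min\{1,(3-8h)_+\},\qquad\chi_2=\min\{1,\operatorname{dist}(\cdot,U)/\tau\},\qquad\chi=\chi_0\chi_1\chi_2,$$

with $\chi_2=1$ if $U$ is empty. The support of $\chi$ is compact and lies in $\Omega$.

The $\tau$-neighborhood of $U$ has measure at most $3^nS\tau$. Outside this neighborhood and $Z\setminus U$, we have $\chi=\chi_0$. Hence

$$\mu\{\chi\ne\chi_0\}\lesssim S\tau+S/L\lesssim S/A.$$

The function $\chi_2\|\nabla\chi_1\|$ is $O(L)$ and vanishes almost everywhere outside $Z\setminus U$. Also $\int\|\nabla\chi_2\|\le3^nS$. Thus $\int\|\nabla\chi\|\lesssim1+S$, and Lemma 11 gives

$$\Big|\int\chi_0(x)f(\lambda x)\,dx\Big|\lesssim\frac{1+S}A.$$

The left side tends to $(q/2)!$ as $\lambda\to\infty$. By (12), both $\lambda$ and $A$ are as large as we wish when $c_0$ is small. It follows that $S\gtrsim A$. □

### B.3 PROOF OF THE SHARP LAWS

*Lower bounds in Theorems 1 and 4.* The loss is at least $1/16$ on $Z$. Lemma 12 with $\tau=1/\lceil L\rceil$ gives

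$$\int\ell_W\,d\mu\gtrsim\mu(Z)\ge S/L\gtrsim A/L.\tag{14}$$

An exact factor has Frobenius norm $\sqrt k$ and zero risk. Taking $L=c_0\Lambda^{q/(q-1)}$ in (14) therefore proves the lower bound in Theorem 1.

For the shifted risk, put $t=\min\{1,(A\varepsilon)^{a_p}\}/A$. Then $At^{p+1}\le\varepsilon^p$ for finite $p$, and $t\le\varepsilon$ for $p=\infty$. We claim that

$$\mathcal D^{(M)}_{p,\varepsilon}(W;P_\Lambda)\gtrsim\min\{At,\ MA/L\}.\tag{15}$$

If $t<\sqrt n/L$, this follows from (14). Otherwise choose $\tau\in[t/(2\sqrt n),\,t/\sqrt n]$ with $1/\tau\in\mathbb N$. Lemma 12 applies at this scale.

In each cube with $v_Q>0$, we may transfer any mass up to

$$\eta_Q=\min\{(M-1)v_Q,\ \tau^n-v_Q\}$$

uniformly from $Q\setminus Z$ to $Q\cap Z$ without violating the cap. Transfer a common fraction of these amounts, with total mass $\min\{\sum\eta_Q,A\tau\}$. At most mass $At$ moves, through distances at most $t$, so the resulting law $\nu$ is admissible. Moreover,

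$$\mu(Z)+\sum\eta_Q=\sum_{v_Q>0}\min\{Mv_Q,\tau^n\}\ge S\min\{M/L,\tau\}.$$

Hence $\nu(Z)\ge\min\{\mu(Z)+\sum\eta_Q,\ A\tau\}\gtrsim A\min\{M/L,\tau\}$, which proves (15). Averaging (14) and (15) gives the lower bound in (5). □

*Upper bound in Theorem 4.* Let $P\in\mathcal P(\Lambda)$. We construct a factor with $\|W\|_F=\sqrt k$, which belongs to both classes and has loss at most $k^2$. Fix a small constant $\delta>0$, and then a large constant $C_1$. If $L\le C_1\Lambda$, the right side of (5) is of order one, and a constant factor suffices.

Otherwise partition $X$ into cubes of side $w\in[\delta/(2A),\delta/A]$. For large $C_1$, we have $\Lambda w\ge(\delta/2)(L/\Lambda)^{q-1}\ge1$. The rescaled Theorem 1 gives an exact factor $W_Q$ on each cube with

$$\mathrm{Lip}(W_Q)\le C(\Lambda w)^{q/(q-1)}/w\le C\delta^{1/(q-1)}L.$$

Let $\Gamma$ be the union of the cube boundaries, and let $W_0$ be a constant rank-one matrix of Frobenius norm $\sqrt k$. On each cube, set

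$$u=\min\{1,\delta L\operatorname{dist}(\cdot,\Gamma)\},\qquad G=uW_Q+(1-u)W_0,\qquad W=\sqrt k\,G/\|G\|_F.$$

Since $\|W_Q\|_{\rm op}=1$, we have $|\langle W_Q,W_0\rangle_F|\le\sqrt k$. Therefore

$$\|G\|_F^2\ge k\big(u^2+(1-u)^2\big)-2u(1-u)\sqrt k\ge(k-\sqrt k)/2>0.$$

The pieces all equal $W_0$ on $\Gamma$, so $W$ is continuous. Its Lipschitz constant is at most $C(\delta^{1/(q-1)}+\delta)L$, which is at most $L$ for small $\delta$.

The factor is exact outside the $(\delta L)^{-1}$-neighborhood of $\Gamma$, and $\mu\{\operatorname{dist}(\cdot,\Gamma)\le t\}\lesssim At$ for all $t>0$. Its nominal risk is therefore $O(A/L)$, and its capped risk is $O(MA/L)$.

For finite $p$ and $\varepsilon>0$, split an optimal coupling at displacement $t$, as in Anonymous (2026, Lemma 13). Markov's inequality gives

$$\int\ell_W\,d\nu\lesssim A/L+At+\varepsilon^p/t^p.$$

The choice $t=(A\varepsilon)^{a_p}/A$ bounds this by $O(A/L+(A\varepsilon)^{a_p})$. For $p=\infty$, take $t=\varepsilon$ and omit the last term. The minimum of this bound, the capped bound and $k^2$ is the upper bound in (5). □
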